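# Counterfactual Debugging at a Cost Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual debugging explains why a policy fails outside its world model by assigning a Shapley value to each of the $T$ steps of a real trajectory. The existing guarantee finds $K$ responsible steps with $O(2^K\log T)$ rollouts, provided that they are sparse, share a sign and interact weakly. We remove all three assumptions, together with the dependence on $K$ and $T$. For returns of unit range, $\Theta(\varepsilon^{-2}\log(1/\beta))$ rollouts are necessary and sufficient to estimate all attributions simultaneously to error $\varepsilon$ with probability $1-\beta$. When real transitions are injected into a world model with a context of $d$ frames, the optimal cost is $\Theta(\varepsilon^{-2}(\min\{d,\log T\}+\log(1/\beta)))$. For deterministic world models, **two rollouts** find all responsible steps under the earlier sparsity and interaction conditions. Under arbitrary interactions among $K$ relevant steps, $K$ rollouts give the exact attributions. Both counts are optimal.

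## 1 Introduction

A policy trained in a world model inherits that model's mistakes. When the policy underperforms after deployment, one would like to know which mistakes were responsible. Li, Lee, Dennis and Bareinboim [1] formalize this question as a cooperative game. The players are the time steps of one real trajectory, and a coalition hands its steps over to the world model. The Shapley values $\phi_1,\dots,\phi_T$ of this game divide the transfer gap among the steps.

Their algorithm, Recursive-$\phi$, splits the trajectory into blocks and refines the blocks that receive credit. Their main theorem shows that it finds the $K$ steps with $|\phi_t|\ge\delta$, at a stated cost of $O(2^K\log T)$ rollouts. It requires all other values to vanish, all nonzero values to have one sign, and the interaction and estimation errors to be $O(\delta/T)$. These conditions can fail in practice: on a learned world model, [1] measures interactions as large as the attributions. General-purpose Shapley estimators [2, 3] avoid the conditions, but their cost grows with $T$.

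All these estimators reduce a rollout to its return. A rollout also records when it rejoins the real trajectory and what it earns in between. We show that this information removes the horizon from the cost. Table 1 summarizes the results.

| World model | Assumptions on the game | Earlier bound | This paper |
|---|---|---|---|
| Stochastic, as in [1] | None | $O(\delta^{-2}\log\frac T\beta)$ | $\Theta(\delta^{-2}\log\frac1\beta)$ |
| Stochastic, memory $d$ | None | $O(\delta^{-2}\log\frac T\beta)$ | $\Theta(\delta^{-2}(\min\{d,\log T\}+\log\frac1\beta))$ |
| Deterministic | Those of [1] (binary splits, $T\ge70$) | $O(2^K\log T)$ | $2$ |
| Deterministic | At most $K$ non-null steps | Not covered by [1] | $K$, with exact values |

*Table 1: Rollouts needed for uniform error below $\delta/2$, with failure probability $\beta$ in the stochastic rows. The earlier stochastic bound follows from [2] by standard arguments (App. B).*

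Our contributions are:

- We give an estimator whose error, *uniformly over all steps*, is bounded independently of $T$ and $K$. It needs no sparsity, sign or interaction assumption, and it also covers teacher forcing and approximate on-track tests (Thm. 3.1).
- We show that deterministic debugging takes two rollouts under the conditions of [1], and $K$ rollouts under arbitrary interactions (Thms. 3.2 and 3.3).
- We prove matching lower bounds. We also show that no estimator that reads only returns can have a cost independent of $T$ (Sec. 4).

## 2 Background

We write $[T]=\{1,\dots,T\}$, assume $T\ge2$, and identify a coalition $Z\subseteq[T]$ with its indicator $z\in\{0,1\}^T$.

**Counterfactual Rollouts.** Fix a real trajectory $\tau$ with states $s_t$ and rewards $y_t$. Discount factors are absorbed into the rewards. A state contains everything that the policy and the model remember.

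**Definition 2.1 (Rollout, memory).** Each step $t$ has a set of states $O_t\ni s_t$ and two Markov kernels that map a state to a reward and a next state. The *model kernel* runs the policy in the world model. The *injection kernel* maps $s_t$ to $(y_t,s_{t+1})$ and is arbitrary elsewhere.

The rollout of $z$ starts at $S_1=s_1$. It is *on-track* at $t$ if $S_t\in O_t$. Step $t$ uses the injection kernel if the rollout is on-track and $z_t=0$, and the model kernel otherwise. The rollout reveals its states $S_t$ and rewards $R_t$, and its return is $Y^z=\sum_tR_t$.

The process has *memory $d$* if, for every $t\le T-d$,
$$S_t\in O_t\ \text{ and }\ z_t=\dots=z_{t+d-1}=0\quad\Longrightarrow\quad S_{t+d}=s_{t+d}.$$

The simulator CtfSim of [1] is the case $O_t=\{s_t\}$, which we call the *exact test*. It has memory $1$, and it already outputs states and rewards. For learned models, [1] enlarges $O_t$ to a ball or to the whole state space. Teacher forcing real frames into a context of $d$ frames gives memory $d$. Every process has memory $T$.

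**Counterfactual Shapley Values.** The game is $f(z)=\sum_ty_t-\mathbb E[Y^z]$, and $\phi$ is its vector of Shapley values. Let $\mathbb E_p$ denote expectation when the $z_t$ are independent Bernoulli$(p)$ variables. Owen's formula [4], valid for every game, states that
$$\phi_t=\int_0^1\mathbb E_p\big[f(Z\cup\{t\})-f(Z\setminus\{t\})\big]\,dp.\tag{1}$$
A step is *causal* if $\phi_t\ne0$, and *null* if $f$ does not depend on $z_t$. We write $\phi(I)=\sum_{t\in I}\phi_t$. In the stochastic results, all returns lie in a common interval of length $1$. For another range, errors scale proportionally.

**The Coarse-to-Fine Guarantee.** The correctness theorem of [1] uses three conditions.

- **(S) Sparsity.** At most $K$ steps are causal, and each has $|\phi_t|\ge\delta$.
- **(I) Bounded interaction.** In every partition of $[T]$ into intervals, the Shapley value of each interval $I$, taken as one player, is within $\eta$ of $\phi(I)$.
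- **(C) Sign consistency.** All nonzero $\phi_t$ have the same sign.

With split factor $B$ and estimation error $\alpha$, it also needs a pruning threshold strictly between $\alpha+\eta$ and $(\delta-\alpha-\eta)B/T$. This forces
$$\alpha+\eta<\frac{\delta B}{T+B}.\tag{2}$$
The conclusion is that the causal set is recovered and its values are estimated to error $\alpha+\eta$.

## 3 Horizon-Free Attribution of the Transfer Gap

We treat stochastic world models first and deterministic ones second. All proofs are in App. C.

### 3.1 Paired Counterfactual Debugging

Two rollouts $i$ and $j$ *meet* at time $u$ if $S^i_u=S^j_u=s_u$. By convention they also meet at $T+1$. Consecutive meeting times $u<u'$ cut $[T]$ into *segments* $[u,u')$. Define
$$D^{ij}_t=\sum_{v\text{ in the segment containing }t}\big(R^i_v-R^j_v\big).$$
Suppose both rollouts are on-track at $t$ and differ in $z_t$. Then $D^{ij}_t$ measures the effect of step $t$ without the noise of the other segments.

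A step may be on-track so rarely that two rollouts seldom share it. We therefore draw rollouts in batches of random size. Let $p$ be uniform on $(0,1)$, set $r=\lfloor1/\min\{p,1-p\}\rfloor$, and draw the batch size $m$ from
$$\mathbb P(m\mid p)=\frac{r}{m(m-1)},\qquad m=r+1,r+2,\dots\tag{3}$$
A *batch* consists of $m$ independent rollouts, each with its own Bernoulli$(p)$ coalition. Let $N_t$ count those that are on-track at $t$. If $N_t>r$ and both values of $z_t$ occur among them, let $i$ be the first of them with $z_t=0$ and $j$ the first with $z_t=1$, and put
$$X_t=\frac{D_t^{ij}}{1-p^{N_t}-(1-p)^{N_t}}.\tag{4}$$
Otherwise put $X_t=0$. For $k\ge2$, *level $k$* is the event $2^{k-1}<m\le2^k$, and $\omega_k$ is its probability.

> **Algorithm 1: Paired-$\phi$**
>
> **Input:** rollout budget $n$.
> 1. For each $k\ge2$, set $b_k=\lfloor n\,2^{-3k/2-1}\rfloor$.
> 2. Run $b_k$ independent batches, drawing each $(p,m)$ conditionally on level $k$.
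> 3. Let $\bar X^{(k)}$ be the average of their vectors (4), or $0$ if $b_k=0$.
> 4. Return $\hat\phi=\sum_k\omega_k\bar X^{(k)}$.

**Design choices.**

*Batch size.* Under (3), the event $N_t>r$ has exactly the probability that a single rollout is on-track at $t$. This makes $X$ unbiased without knowledge of that probability.

*Levels.* The law (3) has infinite mean. Large batches carry little weight, so we stratify by size and run few of them.

*No adaptivity.* All coalitions can be drawn in advance and simulated in parallel. The algorithm is not told $d$ or $K$.

**Theorem 3.1 (Correctness of Algorithm 1).** *There is an absolute constant $C$ such that the following holds for every process with memory $d$, every $n\ge1$ and every $\beta\in(0,1/8]$. Paired-$\phi$ uses at most $n$ rollouts, and with probability at least $1-\beta$,*
$$\max_{t\in[T]}|\hat\phi_t-\phi_t|\le C\sqrt{\frac\Gamma n},\qquad\text{where }\ \Gamma=\min\{d,\ln T\}+\ln\frac1\beta.$$
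*On this event, if $n\ge9C^2\Gamma/\delta^2$, then keeping the steps with $|\hat\phi_t|>\delta/2$ has the following properties:*

*(a) every step with $|\phi_t|\ge\delta$ is kept;*

*(b) every step with $\phi_t=0$ is discarded;*

*(c) every kept value has error at most $\delta/3$.*

The game of [1] has $d=1$. Locating all its responsible steps therefore takes $O(\delta^{-2}\log(1/\beta))$ rollouts, the same order as estimating one bounded mean. The error also tends to zero with the budget, however strongly the steps interact.

### 3.2 Peeling for Deterministic World Models

The cost $O(2^K\log T)$ in [1] charges one rollout for an exact value of $f$, as is appropriate when the policy and model are deterministic. In this subsection we assume determinism and the exact test. Returns need not be normalized.

Run the model from $s_t$ at time $t$. Let $J(t)$ be the first later time at which it is back on $\tau$, with $J(t)=T+1$ if it never returns. Let $c(t)$ be the real reward minus the model's reward over the steps $t,\dots,J(t)-1$. The rollout of $Z$ is then a walk from $1$ to $T+1$. It moves from $t$ to $J(t)$ if $t\in Z$, and to $t+1$ otherwise. Thus
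$$f(Z)=\sum_{t\in Z\text{ visited by the walk}}c(t),\tag{5}$$
and the rollout reveals $(J(t),c(t))$ for every term of this sum.

> **Algorithm 2: Peel-$\phi$**
>
> **Input:** number of rollouts $n$.
> 1. Set $U_1=[T]$.
> 2. For $i=1,\dots,n$: roll out $U_i$, let $V_i$ be the steps of $U_i$ that it visits, and set $U_{i+1}=U_i\setminus V_i$.
> 3. Return $V_1,\dots,V_n$ and the values $(J(t),c(t))$ on these sets.

For $a\in V_1$, let $G_a=\{a+1,\dots,J(a)-1\}$ be the *gap* that the first rollout jumps over. After two rollouts, define
$$\hat\phi_t=\begin{cases}c(t)-\frac12\sum_{j\in V_2\cap G_t}c(j)&t\in V_1,\\ \frac12c(t)&t\in V_2,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$

**Theorem 3.2 (Two rollouts).** *Assume (S) and (I) with $\eta<\delta/36$. Then (6) satisfies $\max_t|\hat\phi_t-\phi_t|\le\frac72\eta$. In particular, $\{t:|\hat\phi_t|>\delta/2\}$ is exactly the causal set, for every $K$ and $T$.*

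By (2), the hypotheses of [1] imply $\eta<\delta/36$ once $T\ge35B$. Sign consistency is not used. To lower the error from $\frac72\eta$ to $\eta$, evaluate the three-block game $[1,t),\{t\},(t,T]$ for each causal $t$ and apply (I). This takes at most six more rollouts per causal step.

The next result drops (I) as well. It assumes that all but $K$ steps are null, which is the property that [1] invokes to motivate (I).

**Theorem 3.3 (Arbitrary interactions).** *If at most $K$ steps are non-null, then the output of Peel-$\phi$ with $n\ge K$ determines the whole game $f$. The vector $\phi$ can then be computed exactly with polynomially many arithmetic operations.*

**Example 1 (Reward errors).** In the MiniGrid experiment of [1], the deterministic model mispredicts rewards but no transitions. Hence $J(t)=t+1$ for all $t$, and $V_1=[T]$. The first rollout already gives $\phi_t=c(t)$ at every step. Recursive-$\phi$ is reported to use up to 16,916 coalitions in that experiment.

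## 4 Lower Bounds

We ask three questions. **(Q1)** Is every term of Thm. 3.1 necessary? **(Q2)** Could returns alone suffice? **(Q3)** Are the deterministic counts optimal? Throughout, an algorithm knows $\tau$, accesses the model through rollouts, and may choose its coalitions adaptively.

**Theorem 4.1 (Q1).** *There is an absolute constant $c_0>0$ such that the following holds for all $d\ge1$, $T\ge2$, $\delta\le1/12$ and $\beta\le1/8$. Suppose a randomized algorithm uses at most $n$ rollouts and finds the causal set with probability at least $1-\beta$, for every process with memory $d$ that satisfies (S) with $K=2$. Then*
$$n\ge c_0\,\frac{\min\{d,\ln T\}+\ln(1/\beta)}{\delta^2}.$$
*The bound $n\ge c_0\delta^{-2}\ln(1/\beta)$ holds even for the exact test under (S), (I) and (C), with $K=1$ and $\eta=0$.*

Uniform error below $\delta/2$ identifies the causal set. Thm. 3.1 is therefore optimal up to a constant for both estimation and localization.

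**Proposition 4.2 (Q2).** *Let $\delta\le1/2$. Consider the exact test under (S), (I) and (C), with $K=1$ and $\eta=0$. An algorithm that sees only returns needs at least $((1-\beta)\ln T-\ln2)/(2\delta)$ rollouts to find the causal step with probability $1-\beta$.*

This applies to Recursive-$\phi$ and to every black-box Shapley estimator.

**Proposition 4.3 (Q3).** *No deterministic algorithm always finds the causal set with one rollout in the setting of Thm. 3.2. For $K\le T$, none does so with $K-1$ rollouts in the setting of Thm. 3.3.*

## 5 Conclusions

We determined the rollout complexity of attributing a world model transfer gap to individual steps. For stochastic models it is governed by the accuracy, the confidence and the memory of the model. The horizon matters only when the memory exceeds its logarithm. For deterministic models, two rollouts suffice under the conditions of the coarse-to-fine theorem, and $K$ suffice under arbitrary interactions. In each case the gain comes from recording where rollouts rejoin the real trajectory.

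# Appendices

## A Limitations and Future Work

**Limitations.** This paper contains no experiments. The constant in Thm. 3.1 is large and has not been optimized. Stochastic accuracy is measured relative to the range of the return, which may itself grow with $T$. A recurrent model whose hidden state is never overwritten need not have short memory, and then only the $\ln T$ bound applies. Thms. 3.2 and 3.3 need the exact test, and Thm. 3.3 needs an upper bound on $K$ to know when to stop.

**Future directions.** A variance-dependent bound could connect Thm. 3.1 with Thm. 3.3. It would also be useful to extend peeling to teacher-forced models.

## B Extended Related Work

**Counterfactual attribution.** The game, its simulator and the localization problem are due to [1], which builds on the action-level credits of [2]. The coalition distribution of [2] gives each coordinate an unbiased estimator with bounded second moment. A median of means and a union bound then give the rate $O(\delta^{-2}\log(T/\beta))$ in Table 1. Shah [8] uses permutation sampling for a similar game on language-agent trajectories.

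**Shapley estimation.** For general bounded games, Euclidean error $\varepsilon$ is achievable with $O(T\varepsilon^{-2}\log(1/\beta))$ evaluations [3]. Regression estimators adapt to low-order structure [5, 6], and sparse regression gives logarithmic dependence on the number of players [7]. These methods read only coalition values, so Prop. 4.2 applies to them. Exact computation on explicitly given circuits is well studied [9], and the recursion in Thm. 3.3 is of that standard kind. The new part of that theorem is that $K$ rollouts reveal the representation.

**Coupling and concentration.** Comparing two Markov paths until they coalesce is classical in sensitivity analysis [10]; see [11] for recent work. Cheikhi and Russo [12] bound the asymptotic error of a single value difference through a trajectory crossing time. Our bound is for finite samples, covers all steps at once, and allows rollouts to stay apart for the entire horizon. The law (3) is a reformulation of Haldane's inverse binomial sampling [13], and the allocation over levels follows multilevel Monte Carlo [14]. Lem. C.3 is a simple inequality of the local Glivenko–Cantelli type [15, 16], proved here in the form we need.

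## C Theory Details

### C.1 Correctness of Paired Estimation

Fix $p\in(0,1)$. Let $o_t$ indicate that a rollout is on-track at $t$, and define
$$w_t(p)=\mathbb E_p[o_t],\qquad A_t(p)=\mathbb E_p[Y\mid o_t=1,z_t=0]-\mathbb E_p[Y\mid o_t=1,z_t=1],$$
with $A_t=0$ if $w_t=0$. The bit $z_t$ is independent of $S_t$ and of everything before step $t$. It has no effect when $o_t=0$. Hence (1) becomes
$$\phi_t=\int_0^1w_t(p)A_t(p)\,dp.\tag{7}$$

**Lemma C.1 (Pairs).** *Take two independent rollouts with Bernoulli$(p)$ coalitions, and write $D_t=D_t^{12}$. Call $t$ shared if $o^1_t=o^2_t=1$.*

*(a) Almost surely, the absolute reward differences of the segments sum to at most $1$. In particular, $|D_t|\le1$.*

*(b) If $w_t>0$, then $\mathbb E[D_t\mid t\text{ shared},\,z^1_t=0,\,z^2_t=1]=A_t(p)$.*

*(c) The vector with entries $a_t=\mathbb E[o^1_to^2_t|D_t|]$ satisfies $\|a\|_2\le2\sqrt d\,(1-p)^{-2d}$.*

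*Proof.* (a) For $u\in[T]$, define a map $\sigma_u$ on pairs of rollouts. If they meet at $u$, it exchanges their bits, rewards and states from time $u$ onward. Otherwise it does nothing. Given any pasts that end in a meeting at $u$, the two futures are independent and identically distributed. So $\sigma_u$ preserves the law of the pair. It also preserves the set of meeting times.

Consequently, almost surely, $|Y^1-Y^2|\le1$ holds after each of the $2^T$ compositions $\prod_{u\in U}\sigma_u$ with $U\subseteq[T]$. These compositions realize every choice of signs for the segment differences. Choose the signs that make all of them nonnegative.

(b) Write $Y^1-Y^2=D^-+D_t+D^+$, where $D^-$ and $D^+$ sum over the earlier and later segments. All three terms are bounded by (a). By independence of the rollouts, $Y^1-Y^2$ has conditional mean $A_t$.

The term $D^-$ and the event that $t$ is shared are determined before $z^1_t$ and $z^2_t$ are drawn. Exchanging the two rollouts preserves that event and negates $D^-$. So $D^-$ has conditional mean zero.

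Given the history up to the first meeting after $t$, the two futures are independent and identically distributed. So $D^+$ also has conditional mean zero.

(c) Put $\rho=(1-p)^{2d}$. The *rank* of a shared step is the number of later shared steps in its segment. We first show that
$$\mathbb P(t\text{ is shared and has rank}\ge kd)\le(1-\rho)^k,\qquad k\ge0.\tag{8}$$
When $t$ is shared, let $t=t_0<t_1<\cdots$ list the shared steps from $t$ onward. The event in (8) says that $t_{kd}$ exists and that no meeting occurs in $(t,t_{kd}]$. This is known before the bits of step $t_{kd}$ are drawn.

With conditional probability at least $\rho$, both coalitions vanish on $[t_{kd},t_{kd}+d)\cap[T]$. By the memory property, $t_{kd}+d$ is then a meeting time or exceeds $T$. Any $t_{(k+1)d}$ is at least $t_{kd}+d$, so in this case the rank of $t$ is below $(k+1)d$. Induction gives (8).

Let $a^{(k)}_t$ be the contribution to $a_t$ from ranks in $[kd,(k+1)d)$. A segment has at most $d$ steps with such a rank, so (a) gives $\sum_ta_t^{(k)}\le d$. By (a) and (8), $a_t^{(k)}\le(1-\rho)^k$. Therefore
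$$\|a\|_2\le\sum_{k\ge0}\sqrt{d(1-\rho)^k}\le\sqrt d\sum_{k\ge0}(1-\rho/2)^k=\frac{2\sqrt d}{\rho}.\qquad\square$$

**Lemma C.2 (Batches).** *The vector (4) satisfies $|X_t|\le2$, $\mathbb E[X]=\phi$, and*
$$\Big(\sum_t\big(\mathbb E[X_t^2\mid p,m]\big)^2\Big)^{1/2}\le4\sqrt d\;m^{2d+2}.\tag{9}$$

*Proof.* Let $q=\min\{p,1-p\}$. If $N_t>r$, then $N_t>1/q$ and $N_t\ge3$. The denominator in (4) is thus at least $1-e^{-1}-1/8>1/2$. Lem. C.1(a) gives $|X_t|\le2$.

Fix $t$, $p$ and $m$, and condition on the pairs $(o^i_t,z^i_t)$ for all $i\le m$. The rollouts remain independent, and the indices chosen in (4) are now fixed. By Lem. C.1(b), the numerator has mean $A_t(p)$ whenever it is used. Given only the indicators $o_t^i$, both bits occur among $N_t\ge1$ on-track rollouts with probability $1-p^{N_t}-(1-p)^{N_t}$. Hence
$$\mathbb E[X_t\mid p]=A_t(p)\,\mathbb P(N_t>r\mid p).$$

We claim that $\mathbb P(N_t>r\mid p)=w$, where $w=w_t(p)$. This is clear for $w=0$. Otherwise, consider an infinite sequence of rollouts, and let $\nu$ be the index of the $(r+1)$-th one that is on-track at $t$. Then $N_t>r$ exactly when $m\ge\nu$. By (3), $\mathbb P(m\ge h\mid p)=r/(h-1)$ for $h\ge r+1$. So
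$$\mathbb P(m\ge\nu\mid p)=\sum_{h\ge r+1}\frac r{h-1}\binom{h-1}rw^{r+1}(1-w)^{h-r-1}=w\sum_{h\ge r+1}\binom{h-2}{r-1}w^r(1-w)^{h-r-1}=w.$$
The last sum is the total mass of a negative binomial law. Now (7) gives $\mathbb E[X_t]=\phi_t$.

Finally, $X_t^2\le4\sum_{i<j}o^i_to^j_t|D^{ij}_t|$, so $\mathbb E[X_t^2\mid p,m]\le2m^2a_t$. Also $1/(1-p)\le1/q<r+1\le m$. Lem. C.1(c) now gives (9). $\square$

**Lemma C.3 (Maximal inequality).** *Let $\xi^1,\dots,\xi^b$ be independent copies of a centered random vector $\xi\in[-1,1]^T$, and let $\bar\xi$ be their average. Put $v_t=\mathbb E[\xi_t^2]$. For every $\Lambda\ge2$,*
$$\mathbb P\Big(\|\bar\xi\|_\infty>3\sqrt{\Lambda/b}\Big)\le e^{-\Lambda}\sum_tv_t^2.$$

*Proof.* Let $\lambda=\sqrt{\Lambda/b}$. If $\lambda>1/2$, the event is empty. Otherwise put
$$F_t=\prod_{i=1}^b(1+\lambda\xi^i_t)-1-\lambda b\,\bar\xi_t.$$
Expanding the product leaves the multilinear monomials of degree at least two, which are orthogonal. Since $v_t\le1$,
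$$\mathbb E[F_t^2]=\sum_{k\ge2}\binom bk(\lambda^2v_t)^k\le v_t^2e^\Lambda.$$
Suppose $\bar\xi_t>3\lambda$, so that $x=\lambda b\bar\xi_t>3\Lambda$. We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $1+3\Lambda\le e^\Lambda$ for $\Lambda\ge2$. These give
$$F_t\ge e^{x-\Lambda}-1-x\ge e^{2\Lambda}-1-3\Lambda\ge e^{2\Lambda}-e^\Lambda\ge6e^\Lambda.$$
By Markov's inequality for $F_t^2$, this has probability at most $v_t^2e^{-\Lambda}/36$. Apply the same argument to $-\xi$ and sum over $t$. $\square$

*Proof of Thm. 3.1.* The number of rollouts is at most $\sum_{k\ge2}2^kb_k\le\frac n2\sum_{k\ge2}2^{-k/2}<n$.

*Level weights.* For an integer $h\ge2$, (3) gives $\mathbb P(m>h\mid p)=\min\{1,r/h\}$. Therefore
$$\mathbb P(m>h)\le2\int_0^{1/2}\min\Big\{1,\frac1{qh}\Big\}\,dq=\frac2h\Big(1+\ln\frac h2\Big).$$
Taking $h=2^{k-1}$ yields $\omega_k\le4k\,2^{-k}$. Since $m\ge3$, the levels partition the sample space. By Lem. C.2, $\phi=\sum_k\omega_k\mu_k$, where $\mu_k=\mathbb E[X\mid\text{level }k]$.

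*Error of one level.* Conditionally on level $k$, the vector $\xi=(X-\mu_k)/4$ is centered and lies in $[-1,1]^T$. Average (9) over $(p,m)$ with the triangle inequality, and use $m\le2^k$. This gives
$$\sum_tv_t^2\le d\,2^{k(4d+4)}\le2^{9kd}\le e^{7kd}.$$
The sum is also at most $T$. So it is at most $\exp(7k\min\{d,\ln T\})$.

Let $n_k=n2^{-3k/2-1}$. If $b_k\ge1$, then $b_k\ge n_k/2$. Lem. C.3 with $\Lambda=7k\Gamma$ shows that, except with probability $\beta^{7k}$,
$$\|\bar X^{(k)}-\mu_k\|_\infty\le12\sqrt{14k\Gamma/n_k}.$$
If $b_k=0$, the same inequality holds surely, because $n_k<1$ and $\|\mu_k\|_\infty\le2$.

*Summing the levels.* The failure probabilities sum to less than $\beta$. Outside the failure events,
$$\|\hat\phi-\phi\|_\infty\le\sum_{k\ge2}4k\,2^{-k}\cdot12\sqrt{\frac{28k\,2^{3k/2}\,\Gamma}n}=\Big(48\sqrt{28}\sum_{k\ge2}k^{3/2}2^{-k/4}\Big)\sqrt{\frac\Gamma n}.$$
The series converges, and the bracket defines $C$. When $n\ge9C^2\Gamma/\delta^2$, the error is at most $\delta/3$, which gives (a)–(c). $\square$

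### C.2 Correctness of Peeling

Say that $b$ *covers* $j$ if $b<j<J(b)$. A walk misses $j$ exactly when it jumps from a step that covers $j$. We allow empty blocks in a partition. They are null players and do not change the other Shapley values.

**Lemma C.4 (Intervals in a gap).** *Assume (I). Let $a\in V_1$, let $I\subseteq G_a$ be a nonempty interval, and let $H$ be the set of steps after $I$. Put $x=f(I)$ and $x'=f(I\cup H)-f(H)$. Then*
$$|x-2\phi(I)|\le5\eta,\qquad|x'-2\phi(I)|\le4\eta.$$

*Proof.* Let $P$ be the set of steps before $I$. A coalition that contains $P$ follows the first rollout to $a$ and then jumps over $I$. Adding $I$ to such a coalition changes nothing.

In the partition $(P,\,I\cup H)$, the first block has value $\frac12[f(P)+f([T])-f(I\cup H)]$. In the partition $(P\cup I,\,H)$, the first block has value $\frac12[f(P)+f([T])-f(H)]$. Subtracting and applying (I) twice gives $|x'/2-\phi(I)|\le2\eta$.

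In the partition $(P,I,H)$, the block $I$ has value $x/3+x'/6$, which is within $\eta$ of $\phi(I)$. The identity $x=3(x/3+x'/6)-x'/2$ gives the bound on $x$. $\square$

**Lemma C.5 (Unique cover).** *Assume (S) and (I) with $\eta<\delta/36$. If $j\in G_a$ is causal, then $a$ is the only step that covers $j$.*

*Proof.* Take $x$, $x'$ and $H$ from Lem. C.4 with $I=\{j\}$. For $Z\subseteq[1,j)$, let $u(Z)$ indicate that the walk of $Z$ visits $j$.

Let $\Pi$ be a partition of $[1,j)$ into two or three intervals. Let $u_\Pi(p)$ be the mean of $u$ when each interval is included independently with probability $p$, and put $W_\Pi=\int_0^1u_\Pi(p)\,dp$. By (1) and (5), the value of $\{j\}$ in the partition $(\Pi,\{j\},H)$ is
$$\int_0^1u_\Pi(p)\big[(1-p)x+px'\big]\,dp.$$
This number is within $5\eta$ of $2\phi_jW_\Pi$ by Lem. C.4, and within $\eta$ of $\phi_j$ by (I). So $|2W_\Pi-1|\le6\eta/\delta<1/6$.

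The integrals $\int_0^1p^i(1-p)^{h-i}dp$ with $h\in\{2,3\}$ are all multiples of $1/12$. Hence $W_\Pi$ is a multiple of $1/12$, and so $W_\Pi=1/2$ for every such $\Pi$.

Suppose that some $b\ne a$ covers $j$. The gaps of the first rollout are disjoint, so $b\notin V_1$. Let $L=[1,b)$, $M=\{b\}$ and $N=(b,j)$, and write unions by juxtaposition. We have $u(\emptyset)=1$ and $u(LMN)=u(M)=0$. The first rollout never visits $b$, so removing $b$ does not change it, and $u(LN)=0$. Therefore
$$W_{(L,MN)}=\frac13+\frac{u(L)+u(MN)}6,\qquad W_{(LM,N)}=\frac13+\frac{u(LM)+u(N)}6,$$
$$W_{(L,M,N)}=\frac14+\frac{u(L)+u(MN)+u(LM)+u(N)}{12}.$$
The first two equal $1/2$, so the third equals $5/12$. This is a contradiction. $\square$

*Proof of Thm. 3.2.* The second coalition contains no step of $V_1$. By Lem. C.5, its walk visits every causal step outside $V_1$. So $\phi_t=0=\hat\phi_t$ for $t\notin V_1\cup V_2$.

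For $j\in V_2$ we have $f(\{j\})=c(j)$, and Lem. C.4 gives $|\hat\phi_j-\phi_j|\le\frac52\eta$.

Now let $a\in V_1$. Partition $[T]$ into $\{a\}\cup G_a$, the steps before it, and the steps after it. Every coalition of these three blocks visits both $a$ and $J(a)$. The middle block thus always contributes $c(a)$, and (I) gives
$$|c(a)-\phi_a-\phi(G_a)|\le\eta.\tag{10}$$
If $V_2\cap G_a$ is empty, then $\phi(G_a)=0$ and (10) suffices.

Otherwise let $e=\min(V_2\cap G_a)$ and $I=[e,J(a))$. No step of $G_a$ before $e$ is causal, so $\phi(I)=\phi(G_a)$. The walk of $I$ reaches $e$ and then agrees with the second rollout until it leaves $I$. Hence $f(I)=\sum_{j\in V_2\cap G_a}c(j)$. By Lem. C.4, half of this sum is within $\frac52\eta$ of $\phi(G_a)$. Together with (10), this gives $|\hat\phi_a-\phi_a|\le\frac72\eta$.

Since $\frac72\eta<\delta/2$, thresholding recovers the causal set. $\square$

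*Proof of Thm. 3.3.* We first show that a step $b$ covering a non-null step $j$ is itself non-null. By (5), the marginal contribution of $j$ is the indicator that $j$ is visited, times a function of the bits after $j$. So there is $Z\subseteq(j,T]$ with $f(Z\cup\{j\})\ne f(Z)$. On the other hand, $f(Z\cup\{b,j\})=f(Z\cup\{b\})$, because both walks jump from $b$ over $j$. These two relations cannot both hold if $b$ is null.

Suppose a non-null step $j$ lies outside $V=V_1\cup\dots\cup V_K$. Then $j$ belongs to each of the first $K$ coalitions and is visited by none of them. For each $i\le K$, some $b_i\in V_i$ therefore covers $j$. The sets $V_i$ are disjoint, so $b_1,\dots,b_K,j$ are $K+1$ distinct non-null steps. This is a contradiction.

Thus $f(Z)=f(Z\cap V)$. Setting $(J(t),c(t))=(t+1,0)$ for $t\notin V$ leaves the game unchanged, and (5) is then fully known. To compute $\phi$, define polynomials in $p$ by $w_1=1$, $g_{T+1}=0$ and
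$$w_t=(1-p)w_{t-1}+p\sum_{b:\,J(b)=t}w_b,\qquad g_t=(1-p)g_{t+1}+p\big(c(t)+g_{J(t)}\big).$$
Here $w_t$ is the probability of visiting $t$, and $g_t$ is the expected remainder of the sum (5) from $t$. Their degrees are at most $T$. By (1),
$$\phi_t=\int_0^1w_t\,\big(c(t)+g_{J(t)}-g_{t+1}\big)\,dp.\qquad\square$$

### C.3 Lower Bounds

We use two standard inequalities; see [17, Ch. 2].

- *Bretagnolle–Huber.* The two error probabilities of any test between $P_1$ and $P_2$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_2)}$.
- *Fano.* Suppose $\mathrm{KL}(P_j\|P_0)\le\kappa$ for all $j\in[Q]$ and some law $P_0$. Then a uniformly random $j$ can be identified from a sample of $P_j$ with probability at most $(\kappa+\ln2)/\ln Q$.

By the chain rule, the divergence between transcripts of an adaptive algorithm is at most $n$ times the largest divergence of a single rollout.

*Proof of Thm. 4.1.* We prove the two terms separately. Their maximum is at least half their sum.

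*The confidence term.* Use the exact test, and let the model reproduce the real states. The real rewards are $1/4$ at steps $1$ and $2$, and all later rewards are zero. At each step $t\in\{1,2\}$, the model pays half of a Bernoulli$(q_t)$ variable. In instance $j\in\{1,2\}$, we set $q_j=\frac12+2\delta$ and the other parameter to $\frac12$.

Then $f(z)=-\delta z_j$, which satisfies (S), (I) and (C) with $K=1$ and $\eta=0$. The divergence of one rollout between the two instances is at most
$$2\delta\ln\frac{1+4\delta}{1-4\delta}\le32\delta^2.$$
So $2\beta\ge\frac12e^{-32n\delta^2}$. For $\beta\le1/8$, this gives $n\ge\ln(1/\beta)/(96\delta^2)$.

*The memory term.* Let $\ell=\lfloor\frac12\min\{d,\log_2T\}\rfloor$. If $\ell<5$, then $\min\{d,\ln T\}<10$ and the confidence term suffices. Assume $\ell\ge5$. Put $Q=2^{\ell-1}$ and $t^*=Q\ell+1\le4^\ell\le T$.

Divide the first $Q\ell$ steps into $Q$ consecutive blocks of length $\ell$. Let $a_j$ and $b_j$ be the first two steps of block $j$. Let $\chi(z)=1$ if $z_{t^*}=1$ and every block contains a one, and $\chi(z)=0$ otherwise. For $\theta\le1/2$ and $j\in[Q]$, we construct a process whose game is
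$$f_j(z)=\theta\,\chi(z)\,(z_{a_j}-z_{b_j}).$$

The state consists of the last $d$ frames, and every state is on-track. Initial and real frames are blank. An injection appends a blank frame and pays the real reward, so the memory is $d$.

When the model runs at step $t$, we have $z_t=1$. The model appends the string $z_{1:t}$ as its frame in either of two cases:

- The latest non-blank frame in the context is a string $z_{1:u}$. Then $z_{u+1}=\dots=z_{t-1}=0$.
- The context is blank and $t\le d$. Then $z_1=\dots=z_{t-1}=0$.

In all other cases it appends a non-blank failure symbol. By induction, every string it emits is correct. If $\chi(z)=1$, the first one occurs by step $\ell$, and successive ones up to $t^*$ are fewer than $2\ell\le d$ steps apart. No failure then occurs up to $t^*$. So at $t^*$ the model can always evaluate $f_j(z)$, using the value $0$ upon failure.

All rewards vanish except at $t^*$. There the real reward is $1/2$, and the model pays a Bernoulli$(\frac12-f_j(z))$ reward. This process has game $f_j$.

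Exchanging $a_j$ and $b_j$ negates $f_j$. So $\phi_{b_j}=-\phi_{a_j}$, and all other Shapley values are zero. For either value of $z_{b_j}$, the marginal contribution of $a_j$ is $\theta z_{t^*}$ times the indicator that every other block contains a one. By (1), $\phi_{a_j}=\theta\gamma$, where
$$\gamma=\int_0^1p\big(1-(1-p)^\ell\big)^{Q-1}dp\ge\big(1-Q2^{-\ell}\big)\int_{1/2}^1p\,dp=\frac3{16}.$$
Take $\theta=\delta/\gamma\le16\delta/3<1/2$. Then (S) holds with causal set $\{a_j,b_j\}$.

Let $P_0$ be the law of the transcript when $\theta=0$. The frames depend on neither $j$ nor $\theta$. Each rollout thus contributes divergence at most $\mathrm{KL}(\mathrm{Ber}(\frac12\pm\theta)\,\|\,\mathrm{Ber}(\frac12))\le4\theta^2$. Since $Q\ge16$, Fano's inequality gives
$$4n\theta^2\ge\tfrac78\ln Q-\ln2\ge\tfrac12\ln Q.$$
Hence $n=\Omega(\ell/\delta^2)$, as required. $\square$

*Proof of Prop. 4.2.* Let all real rewards be zero, and let the model reproduce the real states. In instance $j\in[T]$, the model pays a Bernoulli$(\delta)$ reward at step $j$ and nothing elsewhere. Then $f(z)=-\delta z_j$.

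Let $P_0$ answer every query with an independent Bernoulli$(\delta)$ return. In instance $j$, a return either has this law or is zero. Each query therefore contributes divergence at most $\ln\frac1{1-\delta}\le2\delta$. Fano's inequality gives $(1-\beta)\ln T\le2n\delta+\ln2$. $\square$

*Proof of Prop. 4.3.* Let all real rewards be zero. From $s_t$ with $t\le K$, the model pays $-c_t$ and enters an absorbing off-track state that pays nothing. From later real states it is correct. Then $f(Z)=c_{\min Z}$ if $Z\cap[K]\ne\emptyset$, and $f(Z)=0$ otherwise. A rollout reveals at most one of $c_1,\dots,c_K$.

For the first claim take $K=2$. Every partition either separates or merges steps $1$ and $2$, and all other steps are null, so $\eta=0$. The instances $(c_1,c_2)=(1,0),\,(1,1),\,(\frac12,1)$ have values $(\phi_1,\phi_2)=(1,0),\,(\frac12,\frac12),\,(0,\frac12)$. They satisfy (S) with $\delta=\frac12$ and have distinct causal sets. Observing $c_1$ does not separate the first two, and observing $c_2$ does not separate the last two.

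For the second claim, run the algorithm on the instance $c=0$. After $K-1$ rollouts, some $c_j$ is unobserved. Changing it to $1$ leaves the transcript unchanged but makes $\phi_j=1/j\ne0$. The algorithm errs on one of these two instances. $\square$
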